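# Mirror Learning: A Short Proof of the Fundamental Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fundamental Theorem of Mirror Learning states that a broad class of penalised and constrained policy updates improves the return monotonically and converges to optimality. Its existing proof follows the maximisers of the update to the limit, using Berge's Maximum Theorem, nested subsequences and three arguments by contradiction. In this paper we give a direct, self-contained proof of under a page. It uses one identity and compares the update with two other policies. We also show that the printed statement needs two qualifications. The neighbourhood must allow an update to be undone at a single state, which the original proof uses without assuming it. The improvement term must also be modified when the drift weights depend on the candidate policy. Two-state examples show that the statement is false if either qualification is dropped.

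## 1 Introduction

Many reinforcement learning (RL) algorithms update a policy by maximising its expected advantage, less a penalty, over a set of nearby policies. Kuba, Schroeder de Witt and Foerster (2022), KSF below, turned this pattern into the framework of *mirror learning*. Their Fundamental Theorem gives monotonic improvement and global convergence without any convexity of the penalty or of the constraint set.

The original proof studies the update as a set-valued map. After two lemmas, it extracts a convergent subsequence of policies and then a convergent subsequence of their successors. It applies Berge's Maximum Theorem, shows that the first limit is a fixed point of the update, and finally shows that fixed points are greedy.

In this paper we observe that the successors need not be followed at all. The *value* of each maximisation is at most the largest one-step increase of the value function. Value functions are monotone and bounded, so this increase tends to zero. At a limit point, therefore, no feasible policy has a positive objective. Shifting a little probability to any one action then shows that its advantage is nonpositive, which is optimality.

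The statement printed by KSF is false if read literally, and we make two corrections to it.

- Their proof asserts that restoring the old policy at one state keeps the new policy feasible. Their definition of a neighbourhood does not imply this, and without it all four conclusions can fail. We state exactly that assertion as a hypothesis.
- Their improvement bound can fail when the state weights in the penalty depend on the candidate policy. We prove a bound that is valid for all weights, and is identical to theirs when there is no such dependence.

The three convergence conclusions are unchanged, and we prove them for every drift, including those with candidate-dependent weights. The complete proof is Appendices B and C.

## 2 Background

In this section we fix notation and recall the one fact about Markov decision processes (MDPs) on which the proof rests.

### 2.1 Preliminaries

Let $\langle\mathcal S,\mathcal A,r,P,\gamma,d\rangle$ be an MDP with discount $\gamma\in[0,1)$ and initial distribution $d$. As in the proof of KSF, $\mathcal S$ and $\mathcal A$ are finite. Appendix D treats infinite spaces.

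The set $\Pi$ of stationary policies is a compact product of simplices. Write $r_\pi$ and $P_\pi$ for the reward vector and transition matrix of $\pi\in\Pi$. Its value function, advantage function and return are

$$V_\pi=\sum_{k\ge0}(\gamma P_\pi)^k r_\pi,\qquad A_\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V_\pi(s')]-V_\pi(s),\qquad \eta(\pi)=\mathbb E_{s\sim d}[V_\pi(s)].$$

The series converges uniformly in $\pi$, so all three are bounded and continuous in $\pi$. Inequalities between functions are pointwise. A policy $\pi$ is *optimal* if $V_\pi\ge V_\sigma$ for all $\sigma\in\Pi$. Its value function and return are then denoted by $V^*$ and $\eta^*$.

### 2.2 Policy Improvement

Define the *gain* of $\sigma$ over $\pi$ by

$$g_\pi^\sigma(s)=\mathbb E_{a\sim\sigma(\cdot|s)}[A_\pi(s,a)].$$

It vanishes at every state where the two policies agree. The following lemma is classical (Howard, 1960; Kakade & Langford, 2002), and we prove it in Appendix B.

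**Lemma 1.** *If $g_\pi^\sigma\ge0$, then $V_\sigma-V_\pi\ge g_\pi^\sigma$. If $A_\pi\le0$, then $\pi$ is optimal.*

## 3 Mirror Learning

In this section we recall the framework and state the theorem. Appendix A records how we read the original definitions.

### 3.1 The Framework

**Definition 1.** A *drift functional* assigns to $\pi$, $s$ and an action distribution $\sigma(\cdot|s)$ a real number $\mathfrak D_\pi(\sigma|s)$ such that

1. $\mathfrak D_\pi(\sigma|s)\ge\mathfrak D_\pi(\pi|s)=0$ *(nonnegativity)*;
2. $\mathfrak D_\pi\big((1-t)\pi+t\sigma\,\big|\,s\big)=o(t)$ as $t\downarrow0$, for each fixed $\pi,\sigma,s$ *(zero gradient)*.

Given state distributions $\nu_\pi^\sigma$, which we call *weights*, the *drift* is

$$\mathfrak D^\nu_\pi(\sigma)=\sum_s\nu_\pi^\sigma(s)\,\mathfrak D_\pi(\sigma|s).$$

It must be continuous in $(\pi,\sigma)$ and non-decreasing in their total variation distance.

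**Definition 2.** A *neighbourhood operator* is a continuous map $\pi\mapsto\mathcal N(\pi)$ whose values are compact subsets of $\Pi$, such that each $\mathcal N(\pi)$ contains a ball of $\Pi$ of positive radius about $\pi$.

**Definition 3.** Let the *sampling distribution* $\beta_\pi$ be a strictly positive state distribution that is continuous in $\pi$. *Mirror learning* starts from any $\pi_0$ and chooses

$$\pi_{n+1}\in\operatorname*{arg\,max}_{\sigma\in\mathcal N(\pi_n)}F(\pi_n,\sigma),\qquad F(\pi,\sigma)=\sum_s\beta_\pi(s)\,g_\pi^\sigma(s)-\mathfrak D^\nu_\pi(\sigma).\tag{1}$$

The objective $F$ is jointly continuous, since each of its ingredients is.

### 3.2 The Fundamental Theorem

Let the *reset* $\pi_{n+1}^{s}$ be the policy that equals $\pi_n$ at $s$ and $\pi_{n+1}$ elsewhere. The proof of KSF's second lemma uses the condition

$$\pi_{n+1}^{s}\in\mathcal N(\pi_n)\qquad\text{for all }n\text{ and }s.\tag{R}$$

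It holds whenever the neighbourhood is defined by upper bounds on non-decreasing functions of state-wise divergences. This includes $\mathcal N\equiv\Pi$, the average-KL ball and the maximum-KL ball.

A reset is no further from $\pi_n$ in total variation than $\pi_{n+1}$ is. Hence the drift that it saves is nonnegative:

$$\Delta_n(s):=\mathfrak D^\nu_{\pi_n}(\pi_{n+1})-\mathfrak D^\nu_{\pi_n}(\pi_{n+1}^{s})\ \ge\ 0.\tag{2}$$

In particular, (R) also holds for balls defined by the drift.

**Theorem 1 (The Fundamental Theorem of Mirror Learning).** *For any drift, neighbourhood operator and sampling distribution, every mirror learning sequence satisfying (R) has the following properties.*

1. *The return improves monotonically, with*
$$\eta(\pi_{n+1})\ge\eta(\pi_n)+\mathbb E_{s\sim d}\left[\frac{\Delta_n(s)}{\beta_{\pi_n}(s)}\right].\tag{3}$$
*If $\nu_\pi^\sigma$ does not depend on $\sigma$, this is the bound of KSF,*
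$$\eta(\pi_{n+1})\ge\eta(\pi_n)+\mathbb E_{s\sim d}\left[\frac{\nu_{\pi_n}^{\pi_{n+1}}(s)}{\beta_{\pi_n}(s)}\,\mathfrak D_{\pi_n}(\pi_{n+1}|s)\right].\tag{4}$$
2. *$V_{\pi_n}\to V^*$.*
3. *$\eta(\pi_n)\to\eta^*$.*
4. *Every limit point of $(\pi_n)$ is an optimal policy.*

*Proof sketch.* In *Step 1* we compare the update with its resets. This gives nonnegative gains, so the value functions increase and converge. In *Step 2* we compare the update with a small perturbation of a limit point. This shows that the limit point has no positive advantage. Appendix C gives the proof in full.

## 4 Two-State Counterexamples

We now show that neither qualification can be dropped. These examples play no part in the proof.

In both, $\mathcal S=\{1,2\}$, $\mathcal A=\{0,1\}$, $\gamma=0$ and $r(s,a)=c_sa$ with $c_s>0$. A policy is a point $x\in[0,1]^2$, where $x_s$ is the probability of action $1$ at state $s$. Then $V_x(s)=c_sx_s$ and $g_x^y(s)=c_s(y_s-x_s)$. The only optimal policy is $(1,1)$.

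**Without (R), all four properties can fail.** Take $c=(1,1)$, $d=(\frac23,\frac13)$, the zero drift, and

$$\beta_x(1)=\frac{2-x_1+x_2}{4},\qquad \mathcal N(x)=\big\{y\in\Pi:\|y-x\|_\infty\le\tfrac14\big\}\cup\{(x_2,x_1)\}.$$

The sampling distribution is positive and continuous. The neighbourhood is compact, varies continuously and contains a ball. Thus every printed hypothesis of KSF holds.

At $x=(1,0)$ and at $x=(0,1)$, the swapped policy has objective $\frac34-\frac14=\frac12$, while every point of the ball has objective at most $\frac14$. The iterates started at $(1,0)$ therefore alternate between these two suboptimal policies. Their returns alternate between $\frac23$ and $\frac13$, whereas $\eta^*=1$.

**With candidate-dependent weights, (4) can fail.** Take $c=(1,7)$, $d=(\frac9{10},\frac1{10})$, $\beta\equiv(\frac12,\frac12)$ and $\mathcal N\equiv\Pi$, so that (R) holds. Let $\mathfrak D_x(y|s)=2(y_s-x_s)^2$, and let $\nu_x^y$ be uniform on the states that maximise $|y_s-x_s|$. The drift is $2\|y-x\|_\infty^2$, which satisfies Definition 1.

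From $x=(0,0)$, with $m=\max_sy_s$,

$$F(x,y)=\tfrac12(y_1+7y_2)-2m^2\le4m-2m^2\le2,$$

and $F(x,y)=2$ only at $y=(1,1)$. The update thus raises the return by $\frac9{10}+\frac7{10}=\frac85$. At this maximiser $\nu_x^y=\beta$, so (4) would require an increase of at least $2$.

## 5 Related Work

The framework and the theorem are due to KSF. So are both test policies used here, the single-state reset and the single-state perturbation. Lehmann (2024) gives an expanded account of their argument, including the same assertion about resets. Kuba, Feng et al. (2022) carry the framework to cooperative games, and the later multi-agent treatment of Zhong et al. (2024) still characterises limit points through Berge's theorem. We know of no earlier proof of the general theorem that avoids this step, and of no earlier counterexample to its printed form.

Our limiting argument is closest to that of Razaviyayn, Hong and Luo (2013, Theorem 1) for successive upper-bound minimisation. They pass to the limit in a comparison with a feasible point and then take a directional derivative, and we borrow this pattern. Their theorem does not apply here, because it needs a fixed feasible set and a surrogate that globally bounds a fixed objective. Inequality (6) below takes the place of that bound.

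The identity behind Lemma 1 is the performance difference lemma of Kakade and Langford (2002), who also improve policies by small mixtures. State-wise improvement has been used to prove convergence of particular algorithms, for example by Huang et al. (2024) for PPO-Clip and by Liu, Li and Wei (2024) for policy gradient methods.

## 6 Conclusion

We proved the Fundamental Theorem of Mirror Learning, with two necessary corrections, from one identity and two comparisons. Bounding the objective by the increment of the value function removes the maximum theorem, the second subsequence and the analysis of the limiting maximiser. The same identity gives both improvement and optimality, so no result on Bellman's optimality equation has to be quoted.

The proof also uses less than the framework assumes. It needs only lower hemicontinuity of the neighbourhood and upper semicontinuity of the drift. The remaining continuity and compactness assumptions on these two objects serve only to ensure that the update exists.

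## A Definition Details

**The objective.** KSF maximise the $\beta_\pi$-average of the mirror operator

$$V_\pi(s)+g_\pi^\sigma(s)-\frac{\nu_\pi^\sigma(s)}{\beta_\pi(s)}\,\mathfrak D_\pi(\sigma|s).$$

This average differs from $F(\pi,\sigma)$ by a term independent of $\sigma$. Their displayed definition of the operator omits the factor $\nu/\beta$, although their estimator, theorem and proofs contain it. The unweighted operator is the case $\nu_\pi^\sigma=\beta_\pi$, for which Theorem 1 gives (4).

**Monotonicity of the drift.** We use this only for (2). That inequality holds whether total variation is compared state by state, or through its maximum or a fixed average over states. It is automatic when the weights do not depend on the candidate.

**Continuity of the neighbourhood.** We use only lower hemicontinuity: if $\pi_k\to\pi$ and $\sigma\in\mathcal N(\pi)$, then there are $\sigma_k\in\mathcal N(\pi_k)$ with $\sigma_k\to\sigma$. This is part of continuity, whether as a correspondence or in the Hausdorff metric.

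**The ball.** Its metric is understood to induce the usual topology on $\Pi$. Some such convention is needed, since the discrete metric would permit $\mathcal N(\pi)=\{\pi\}$. The radius may depend on $\pi$, and we assume no uniform lower bound on it.

## B Proof of Lemma 1

We have $g_\pi^\sigma=r_\sigma+\gamma P_\sigma V_\pi-V_\pi$ and $r_\sigma=(I-\gamma P_\sigma)V_\sigma$. Hence $g_\pi^\sigma=(I-\gamma P_\sigma)(V_\sigma-V_\pi)$, that is,

$$V_\sigma-V_\pi=\sum_{k\ge0}(\gamma P_\sigma)^k g_\pi^\sigma.$$

If $g_\pi^\sigma\ge0$, every term is nonnegative, so the sum is at least its first term. If $A_\pi\le0$, every term is nonpositive for every $\sigma$, so $\pi$ is optimal. ∎

## C The Proof of Theorem 1

Write $V_n=V_{\pi_n}$, $\beta_n=\beta_{\pi_n}$ and $g_n=g_{\pi_n}^{\pi_{n+1}}$.

**Step 1 (improvement).** The reset $\pi_{n+1}^s$ is feasible by (R). Its gain is zero at $s$ and equals $g_n$ elsewhere. Since $\pi_{n+1}$ is a maximiser,

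$$0\le F(\pi_n,\pi_{n+1})-F(\pi_n,\pi_{n+1}^s)=\beta_n(s)\,g_n(s)-\Delta_n(s).$$

By (2) and Lemma 1,

$$V_{n+1}-V_n\ \ge\ g_n\ \ge\ \Delta_n/\beta_n\ \ge\ 0.\tag{5}$$

Averaging over $d$ gives (3). If the weights do not depend on the candidate, the two drifts in (2) differ only in their term at $s$. Then $\Delta_n(s)=\nu_{\pi_n}^{\pi_{n+1}}(s)\,\mathfrak D_{\pi_n}(\pi_{n+1}|s)$, which gives (4).

**Step 2 (optimality).** By (5), the bounded sequence $(V_n)$ is non-decreasing, so it converges. Let $\pi_n\to\bar\pi$ along a subsequence, and let $\sigma\in\mathcal N(\bar\pi)$. By continuity of $\mathcal N$, there are $\sigma_n\in\mathcal N(\pi_n)$ with $\sigma_n\to\sigma$ along that subsequence. Maximality, nonnegativity of the drift and (5) give

$$F(\pi_n,\sigma_n)\le F(\pi_n,\pi_{n+1})\le\sum_s\beta_n(s)\,g_n(s)\le\|V_{n+1}-V_n\|_\infty\longrightarrow0.\tag{6}$$

As $F$ is continuous, $F(\bar\pi,\sigma)\le0$ for every $\sigma\in\mathcal N(\bar\pi)$.

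Fix $s$ and $a$. Let $\sigma^t$ equal $(1-t)\bar\pi(\cdot|s)+t\delta_a$ at $s$, where $\delta_a$ is the point mass at $a$, and let it equal $\bar\pi$ elsewhere. For small $t>0$ it lies in $\mathcal N(\bar\pi)$. Its gain and its drift functional vanish away from $s$, and weights are at most $1$. So $F(\bar\pi,\sigma^t)\le0$ gives

$$t\,\beta_{\bar\pi}(s)\,A_{\bar\pi}(s,a)\ \le\ \mathfrak D^\nu_{\bar\pi}(\sigma^t)\ \le\ \mathfrak D_{\bar\pi}(\sigma^t|s)=o(t).$$

Dividing by $t\beta_{\bar\pi}(s)$ and letting $t\downarrow0$ gives $A_{\bar\pi}(s,a)\le0$. By Lemma 1, $\bar\pi$ is optimal, which is Property 4.

Since $\Pi$ is compact, a limit point $\bar\pi$ exists. By continuity, $\lim_nV_n=V_{\bar\pi}=V^*$, which is Property 2. Averaging over $d$ gives Property 3. ∎

**Remark 1.** Condition (R) and the monotonicity of the drift are used only to bound $g_n$ from below. KSF's second lemma asserts that $g_n(s)\ge\nu_{\pi_n}^{\pi_{n+1}}(s)\,\mathfrak D_{\pi_n}(\pi_{n+1}|s)/\beta_n(s)$. For any sequence on which that assertion is true, putting it into (5) gives (4) and Properties 2–4, for arbitrary weights and without (R). Our argument therefore covers every case in which the original one is valid.

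**Remark 2.** The inequality behind KSF's graph interpretation survives for all weights. Since $F(\pi_n,\pi_{n+1})\ge F(\pi_n,\pi_n)=0$, Inequality (5) gives

$$\eta(\pi_{n+1})-\eta(\pi_n)\ \ge\ \sum_sd(s)\,g_n(s)\ \ge\ \Big(\min_s\frac{d(s)}{\beta_n(s)}\Big)\,\mathfrak D^\nu_{\pi_n}(\pi_{n+1}).$$

## D Extension to Infinite State and Action Spaces

KSF also describe an almost-everywhere extension to compact spaces, without specifying a topology on policies. The same two steps prove it under the following explicit hypotheses. We make no claim beyond them.

Let $\mathcal S$ and $\mathcal A$ be separable metric spaces, let $r$ be bounded and measurable, and let $\Pi$ be the set of Markov kernels. Let $A_\pi(s,\cdot)$ be continuous and $\mathfrak D_\pi(\sigma|\cdot)$ measurable. Let $\mu$ be a probability measure on $\mathcal S$ that dominates $d$ and every $P(\cdot|s,a)$, and has the same null sets as every $\beta_\pi$. Assume the following.

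1. Resetting $\pi_{n+1}$ to $\pi_n$ on a measurable set $B$ is feasible and does not increase the drift.
2. For each $\pi$, $B$ and $a$, the policy equal to $(1-t)\pi+t\delta_a$ on $B$ and to $\pi$ elsewhere lies in $\mathcal N(\pi)$ for small $t>0$.
3. In some metric on $\Pi$, the sequence $(\pi_n)$ has a limit point, $\mathcal N$ is lower hemicontinuous and $F$ is continuous. Moreover, $\pi\mapsto V_\pi$ is continuous into $L^1(\mu)$ and $\pi\mapsto\beta_\pi$ is continuous in total variation.

**Proposition 1.** *Under these hypotheses, $\eta(\pi_n)$ increases to $\sup_\sigma\eta(\sigma)$. Every limit point $\bar\pi$ satisfies $V_{\pi_n}\to V_{\bar\pi}$ and, for each $\sigma$, $V_{\bar\pi}\ge V_\sigma$, both $\mu$-almost everywhere (a.e.). If the weights do not depend on the candidate and are dominated by $\mu$, then (4) holds with the density $\mathrm d\nu/\mathrm d\beta_{\pi_n}$.*

*Proof.* Lemma 1 holds a.e., because $\mu$ dominates the transitions. Comparing with the reset on $B$ shows that $\int_Bg_n\,\mathrm d\beta_n$ is at least the drift saved. As $B$ is arbitrary, $g_n\ge0$ a.e., and so $V_{n+1}-V_n\ge g_n$ a.e. For candidate-independent weights the drift saved is $\int_B\mathfrak D_{\pi_n}(\pi_{n+1}|s)\,\mathrm d\nu$, which gives (4).

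The increments $V_{n+1}-V_n$ are uniformly bounded and tend to zero a.e. Along a subsequence converging to $\bar\pi$, we have $\beta_n\to\beta_{\bar\pi}$ in total variation, so $\int(V_{n+1}-V_n)\,\mathrm d\beta_n\to0$. Using this integral in place of the norm in (6) gives $F(\bar\pi,\cdot)\le0$ on $\mathcal N(\bar\pi)$.

Fix $a$ and $\varepsilon>0$, and put

$$B_k=\Big\{s:\ A_{\bar\pi}(s,a)>0\ \text{ and }\ \mathfrak D_{\bar\pi}\big((1-\tfrac1m)\bar\pi+\tfrac1m\delta_a\,\big|\,s\big)\le\tfrac{\varepsilon}{m}\ \text{ for all integers }m\ge k\Big\}.$$

Perturbing $\bar\pi$ on $B_k$ with $t=1/m$ and $m$ large gives $\int_{B_k}A_{\bar\pi}(s,a)\,\mathrm d\beta_{\bar\pi}\le\varepsilon$. By the zero-gradient property, $B_k$ increases to $\{s:A_{\bar\pi}(s,a)>0\}$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$ shows that $A_{\bar\pi}(\cdot,a)\le0$ a.e.

Apply this to a countable dense set of actions. By continuity, $A_{\bar\pi}(s,\cdot)\le0$ for a.e. $s$, so Lemma 1 gives $V_{\bar\pi}\ge V_\sigma$ a.e. Continuity into $L^1(\mu)$ identifies $\lim_nV_n$ with $V_{\bar\pi}$. Integrating against $d$ gives the claim about returns. ∎

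For countable $\mathcal S$ and finite $\mathcal A$, with pointwise convergence on $\Pi$, nothing beyond the hypotheses of Theorem 1 is needed. Take $\mu$ with full support. Then $\Pi$ is compact and metrisable, and hypothesis 3 follows from dominated convergence and Scheffé's lemma. Single-state resets and perturbations suffice, as in Appendix C.
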